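# What Direction Is Worth: Sharp Bounds on the Advantage of Directed Collaboration Graphs in Personalized Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $N$ agents that form personalized models by averaging their local models over a collaboration graph. Directed graphs have been proposed as an improvement over undirected ones, but the possible size of the improvement has been unknown. We determine it up to constant factors. For local datasets of comparable size, the worst-case factor by which the best undirected graph must raise the risk of more than an $\epsilon$ fraction of the agents is $\Theta(\min\{\epsilon^{-2},N^{2/3}\})$. Direction is therefore worth at most a constant factor to the typical agent, and up to $\Theta(N^{2/3})$ to the worst-off agent. The bound $\epsilon^{-2}$ holds for arbitrary dataset sizes, and the bound $N^{2/3}$ loses only a logarithmic factor in their imbalance. We also show that choosing weights by pairwise tests of expected loss yields an undirected graph after rescaling its rows. In contrast, a joint choice of weights attains the full separation from data in high dimension, even against undirected graphs chosen in hindsight.**

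***Index Terms*—Personalized learning, Decentralized learning, Collaboration graphs, Reversible Markov chains.**

## I. Introduction

Collaborative learning lets agents with small datasets benefit from each other's data. When their distributions differ, one shared model can serve many of them poorly. Peer-to-peer personalized learning instead gives each agent its own weighted average of the locally trained models. The weights form a *collaboration graph*.

A basic design question is whether this graph should be directed. Zheng, Naghizadeh, and Yener [1] argue that it should, since two agents need not be equally useful to each other. Their algorithm, DiPLe, lets each agent set its weights unilaterally by testing a mixture with each peer. Their evidence for the benefit of direction is experimental, and their analysis treats the graph as given. This leaves open whether the best directed graph can substantially outperform the *best* undirected one, by how much, and for how many agents.

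We answer these questions for the bias–variance risk of model averaging:

1. For every instance, some undirected graph is within a factor $\epsilon^{-2}$ of the directed optimum for all but an $\epsilon$ fraction of the agents.
2. For comparable dataset sizes, some undirected graph is within a factor $O(N^{2/3})$ for all agents at once.
3. Both bounds are tight up to constants, even for equal dataset sizes, and the separation persists when the weights are learned from data.

The results also identify the source of the advantage. One-way usefulness, such as a data-poor agent relying on a data-rich one, can be reproduced arbitrarily well by an undirected graph with self-loops. So can any hierarchy of such relations. Direction can help only when usefulness runs around *cycles*.

Section II reviews related work. Section III gives the model and an algorithm that converts directed graphs into undirected ones. Section IV states the bounds, and Section V treats learned graphs. The proofs are in the Appendix.

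## II. Related Work

Personalized learning over *undirected* graphs is studied in [2], [3], and *directed* weights are learned in [1], [4], [5]. These works do not bound the gap between the optima of the two classes. Even et al. [6] prove per-agent sample complexity bounds from pairwise dissimilarities, and match their average using a symmetric gradient filter. We compare risks agent by agent on each instance. This accounts for cancellation between the biases of different peers, which pairwise bounds ignore.

Blanchard et al. [7] and Fermanian et al. [8] study the risk that we use, and give oracle inequalities for learning one agent's weights. We ask what is lost when the weights of different agents must be mutually consistent. The learning rule in Section V is the Mallows-type criterion [9] underlying their methods, and is not new.

Symmetry of *linear smoothers* is a classical topic. Cohen [10] showed that admissible linear estimators of a Gaussian mean with identity covariance are symmetric, and symmetrization of smoothers is studied in [11], [12]. Nearest reversible Markov chains in a matrix norm are studied in [13], [14]. To our knowledge, none of this work determines the loss in each row's risk under nonnegative weights.

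Our proofs use several existing ideas. Algorithm 1 is the state reduction of Grassmann, Taksar, and Heyman [15] in a particular random order. That order was suggested by the random forests of Avena and Gaudillière [16]. The proof of Theorem 3 draws on stopping-rule duality [17], regeneration [18], the trace argument behind Foster's resistance identity [19], and the density objective of Kannan and Vinay [20]. We prove the forms we need.

## III. Problem Formulation and Algorithm

### A. Notation and problem formulation

Agent $i\in[N]$ has a target parameter $\theta_i\in\mathbb R^d$ and a local model $\mathbf w_i$. The local models are independent, with $\mathbb E\mathbf w_i=\theta_i$ and $\mathbb E\|\mathbf w_i-\theta_i\|^2=v_i>0$. Typically $v_i$ is inversely proportional to the size of the local dataset. Let $\kappa=\max_i v_i/\min_i v_i$.

Let $\Delta$ be the probability simplex in $\mathbb R^N$, with vertices $e_j$. For $\alpha\in\Delta$, the mixture $\sum_j\alpha_j\mathbf w_j$ has bias $\mathbf b_i(\alpha)=\sum_j\alpha_j\theta_j-\theta_i$ for agent $i$. Its mean squared error, or *risk*, is

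$$R_i(\alpha)=\|\mathbf b_i(\alpha)\|^2+\sum_j v_j\alpha_j^2. \tag{1}$$

Our upper bounds hold for (1) with any norm. They thus also cover generalization bounds of this form, in which $\theta_i$ is a data distribution and the norm is a discrepancy [8], [21]. Our lower bounds use the Euclidean norm.

A *directed collaboration graph* is a row-stochastic matrix $A=(\alpha_{ij})$, with rows $A_i$. One such matrix, $A^*$, minimizes all risks simultaneously. We write $R_i^*=R_i(A_i^*)$.

An *undirected collaboration graph* is a symmetric nonnegative matrix $W$ with positive row sums, with self-loops allowed. Its mixing weights are $\alpha_{ij}=W_{ij}/\sum_kW_{ik}$. Let $\mathcal U$ be the closure of the set of these mixing matrices. The risks of any member of $\mathcal U$ are approximated arbitrarily well by an undirected graph.

*Proposition 1:* The class $\mathcal U$ is closed under matrix powers and contains:

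- (a) every stochastic matrix with off-diagonal entries $r_iS_{ij}$, where $r_i\ge0$ and $S$ is symmetric and nonnegative;
- (b) every matrix $(D+\mathcal L)^{-1}D$, where $D$ is positive diagonal and $\mathcal L$ is the Laplacian of an undirected graph;
- (c) every *layered* stochastic matrix. This means that the agents are partitioned into blocks $B_1,B_2,\dots$, no agent puts weight on a later block, and within each block $\alpha_{ij}=t_i\nu_j$ for some $t_i\geq 0$ and $\nu_j>0$.

Part (a) covers global averaging, clustered averaging, and interpolation between local and global models [21]. Part (b) covers graph regularization of local estimates, as in [2]. Part (c) covers all graphs that are acyclic apart from self-loops.

**Pairwise tests give undirected graphs.** DiPLe sets $\alpha_{ij}$ by optimizing the mixture of two models. If this test is evaluated on the expected loss, it returns

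$$\arg\min_{a\in[0,1]}R_i\big((1-a)e_i+ae_j\big)=\frac{v_i}{v_i+v_j+\|\theta_i-\theta_j\|^2}. \tag{2}$$

The denominator is symmetric. By part (a), the resulting graph lies in $\mathcal U$ for any choice of self-weights and row normalization. When the $v_i$ are equal, this remains true if values of (2) below a threshold are set to zero.

*Definition 1:* For $\epsilon\in[0,1)$, the *value of direction* of an instance is the least $t$ such that some $A\in\mathcal U$ has $R_i(A_i)\le tR_i^*$ for all but at most $\epsilon N$ agents. Let $\Gamma(N,\epsilon,\kappa)$ be its supremum over instances, in any dimension, with $N$ agents and variance ratio at most $\kappa$.

### B. Removing direction by random elimination

Algorithm 1 removes agents one at a time. A removed agent keeps its current weights. The remaining agents redirect the weight they gave it to the peers on which it relies. The number $c_i$ tracks an upper bound on the square root of agent $i$'s risk. The weight updates take $O(N^3)$ operations in total.

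> **Algorithm 1: Random elimination**
>
> **Input:** A directed graph $P$
>
> **Output:** A graph $A\in\mathcal U$
>
> **Initialize:** $S=[N]$, and $c_i=\sqrt{R_i(P_i)}$ for $i\in[N]$
>
> **while** some $j\in S$ has $P_{jj}<1$ **do**
> - Draw $j\in S$ with probability proportional to $(1-P_{jj})/c_j$, and remove it from $S$.
> - For each $i\in S$, let $t_i=P_{ij}/(1-P_{jj})$. Set $P_i\leftarrow P_i+t_i(P_j-e_j)$ and $c_i\leftarrow c_i+t_ic_j$.
>
> **end**
>
> **Return** $A_i=P_i$ if $R_i(P_i)\le v_i$, and $A_i=e_i$ otherwise.

## IV. Analytical Results

Our main result is the following. Throughout, $C$ denotes an absolute constant whose value may change, and $0^{-2}=\infty$.

*Theorem 1:* For all $N\ge1$, $\epsilon\in[0,1)$, and $\kappa\ge1$,

$$\frac1C\min\{\epsilon^{-2},N^{2/3}\}\le\Gamma(N,\epsilon,\kappa)\le\min\{\epsilon^{-2},\,C(N\log(2\kappa))^{2/3}\}.$$

It follows from the next three theorems.

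### A. The typical agent

*Theorem 2:* For any input $P$, Algorithm 1 returns $A\in\mathcal U$ such that, for every agent $i$ and every $t>0$,

$$\Pr[R_i(A_i)\ge t^2R_i(P_i)]\le\frac1t,\qquad \mathbb E R_i(A_i)\le2\sqrt{v_iR_i(P_i)}.$$

Here $P_i$ denotes the input row.

The bounds do not depend on $N$, $d$, or $\kappa$. Taking $P=A^*$ shows that some undirected graph is within a factor $4$ of optimal for at least half of the agents.

### B. The worst-off agent

Theorem 2 may leave a few agents with no gain from collaboration. A different construction protects all of them.

*Theorem 3:* Every instance admits $A\in\mathcal U$ such that

$$\max_i\frac{R_i(A_i)}{R_i^*}\le C\min\Big\{(N\log(2\kappa))^{2/3},\ \big(1+\log(2N\kappa)\operatorname{tr}A^*\big)^2\Big\}.$$

The trace of $A^*$ is its effective number of degrees of freedom. It equals $k$ if $A^*$ averages within $k$ clusters. A large advantage for direction therefore requires many effectively distinct models.

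### C. A matching separation

*Theorem 4:* Let $L\ge3$ be odd, $M\ge L^2$, and $N\ge2LM$. There is a Euclidean instance with all $v_i=1$ and a set of $LM$ *main* agents such that:

1. every main agent has $R_i^*\le2/L^2$;
2. for every $A\in\mathcal U$, more than $M/4$ main agents have $R_i(A_i)\ge1/400$.

Local training has risk $1$. The agents in part 2 thus gain at most a constant factor from collaboration.

**Intuition for the exponent.** Arrange $L$ groups of $M$ agents in a cycle, where each group can use the next at a small cost in bias. Directed collaboration can reduce risk by a factor of about $M$. Under symmetric weights, some agents must either give up this gain or reach a constant fraction of the way around the cycle. The latter multiplies their squared bias by about $L^2$. The loss is then $\min\{M,L^2\}$, whose maximum subject to $LM\approx N$ is $N^{2/3}$. Theorem 3 shows that no other geometry gives a larger order for bounded $\kappa$.

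## V. Graphs Learned from Data

### A. Setup

We now show that the separation does not require knowledge of the targets. Let $\mathbf w_j\sim\mathcal N(\theta_j,(v_j/d)I)$, and suppose each agent knows its own variance. Define the realized loss $\ell_i(\alpha)=\|\sum_j\alpha_j\mathbf w_j-\theta_i\|^2$. Agent $i$ chooses all its weights jointly:

$$\hat A_i\in\arg\min_{\alpha\in\Delta}\ \Big\|\sum_j\alpha_j\mathbf w_j-\mathbf w_i\Big\|^2+2v_i\alpha_i. \tag{3}$$

### B. Results and discussion

*Proposition 2:* Let $0<\eta\le1/3$, $0<\delta<1$, and $d\ge C(N+\log(1/\delta))/\eta^2$. With probability at least $1-\delta$, for all $i$ and all $\alpha\in\Delta$,

$$|\ell_i(\alpha)-R_i(\alpha)|\le\eta R_i(\alpha),\qquad \ell_i(\hat A_i)\le6R_i^*+24\eta^2v_i.$$

Embed the instance of Theorem 4 in such a dimension, with $\eta=1/L$. Rule (3) gives every main agent loss at most $36/L^2$. On the same event, *every* $A\in\mathcal U$ leaves more than $M/4$ main agents with loss at least $1/600$. For $L$ of order $N^{1/3}$, the gap is of order $N^{2/3}$.

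The lower bound is uniform over $\mathcal U$, so it covers graphs chosen using both the data and the true targets. In particular, it applies to the pairwise rule (2) and to graph regularization as in Proposition 1(b) with any learned edge weights.

## VI. Conclusion

For comparable dataset sizes, the value of direction in a collaboration graph is $\Theta(\min\{\epsilon^{-2},N^{2/3}\})$. This confirms the premise of [1] that direction can matter, and shows that large gains are confined to a small fraction of the agents. The pairwise rule (2) cannot realize these gains, whereas the joint rule (3) can.

Our results concern averages of local models described by one mixing matrix. They do not cover nonconvex training, or schemes that compose different graphs over time, as the full DiPLe algorithm does. We have not optimized the constant in Theorem 3, and we do not know whether its dependence on $\kappa$ is necessary. The value of direction in fixed dimension also remains open.

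## Appendix

Inequalities between vectors are entrywise. We write $x(S)=\sum_{i\in S}x_i$ and $x_+=\max\{x,0\}$.

### A. Proof of Proposition 1

A stochastic matrix $A$ comes from an undirected graph exactly when $DA$ is symmetric for some positive diagonal $D$. In that case $DA^k$ is also symmetric, and closure under powers follows by continuity.

For (a), take $D_{ii}=1/r_i$. Zero values of $r_i$ are obtained as limits.

For (b), the matrix $D+\mathcal L$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore nonnegative. Also $(D+\mathcal L)\mathbf 1=D\mathbf 1$, and $D(D+\mathcal L)^{-1}D$ is symmetric.

For (c), fix $\delta>0$ and let $d_i=\delta^{2k}\nu_i/(t_i+\delta)$ for $i\in B_k$. Put $W_{ij}=\delta^{2k}\nu_i\nu_j$ for $i,j\in B_k$. If $j$ is in an earlier block than $i$, put $W_{ij}=W_{ji}=d_i\alpha_{ij}$. Then $W_{ij}/d_i$ equals $\alpha_{ij}$ for earlier $j$, equals $(t_i+\delta)\nu_j$ within the block, and is $O(\delta)$ for later $j$. Hence the normalized rows of $W$ converge to those of $A$ as $\delta\to0$. ∎

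### B. Proof of Theorem 2

An update sets $P_{ij}$ to zero, does not decrease any other entry, and preserves the row sum. So the rows of agents in $S$ remain probability vectors supported on $S$. List the final members of $S$ first, followed by the other agents in reverse order of removal. With singleton blocks in this order, $A$ is layered. Thus $A\in\mathcal U$.

The inequality $\sqrt{R_i(P_i)}\le c_i$ holds throughout the algorithm. Indeed, an updated row $P_i'$ satisfies

$$\mathbf b_i(P_i')=\mathbf b_i(P_i)+t_i\mathbf b_j(P_j),\qquad 0\le P_i'\le P_i+t_iP_j.$$

The triangle inequality for the norm $(\mathbf b,x)\mapsto(\|\mathbf b\|^2+\sum_kv_kx_k^2)^{1/2}$ then gives $\sqrt{R_i(P_i')}\le c_i+t_ic_j$.

Let $Z_i=c_i\mathbb 1[i\in S]$. If $i\in S$, its expected change in one step is a positive multiple of

$$\sum_{\substack{j\in S\setminus\{i\}\\P_{jj}<1}}\frac{1-P_{jj}}{c_j}\cdot\frac{P_{ij}c_j}{1-P_{jj}}-\frac{1-P_{ii}}{c_i}\cdot c_i\le0.$$

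So $Z_i$ is a nonnegative supermartingale. By the maximal inequality, it reaches $t$ times its initial value with probability at most $1/t$. The final $c_i$ is one of the values of $Z_i$, and the return step cannot increase the risk. This proves the tail bound.

Finally, $R_i(A_i)\le v_i$. If $r$ is agent $i$'s input risk, then $\mathbb ER_i(A_i)\le\int_0^{v_i}\sqrt{r/x}\,dx=2\sqrt{v_ir}$. ∎

### C. Proof of Theorem 3

Put $c_i=\sqrt{R_i^*}$ and $a_i=R_i^*/v_i$. For $U\subseteq[N]$ and $k\in\mathbb Z$, define

$$U_k=\{j\in U:2^k\le c_j<2^{k+1}\},\qquad \Phi(U)=\Big(\sum_k\sqrt{a(U_k)}\Big)^2. \tag{4}$$

Note that $\Phi$ is monotone in $U$. We will construct a layered matrix one block at a time.

We use the following duality twice. Let $\mathcal A\subseteq\Delta$ be nonempty, compact, and convex, and let $\psi=\min_{\mathcal A}\sqrt{R_i}>0$. Separate $\{(\mathbf b_i(\alpha),\alpha):\alpha\in\mathcal A\}$ from the open ball of radius $\psi$ in the norm of Appendix B. This gives a linear functional $u$ and a vector $s$ with $\|u\|_*^2+\sum_ks_k^2/v_k\le1$ and

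$$u(\mathbf b_i(\alpha))+s\cdot\alpha\ge\psi\qquad(\alpha\in\mathcal A). \tag{5}$$

Replacing $s$ by $|s|$, we may assume $s\ge0$. The norm bound also gives

$$u(\mathbf b_j(A_j^*))+s\cdot A_j^*\le c_j\qquad(j\in[N]). \tag{6}$$

*Lemma 1:* For all $i,j$, we have $A^*_{ii}=a_i$ and $A^*_{ij}\le a_jc_i/c_j$.

*Proof:* Take $\mathcal A=\Delta$, so that $\psi=c_i$. Then (6) is an equality for $j=i$, and the equality case of Cauchy–Schwarz gives $s_k=v_kA^*_{ik}/c_i$.

By (5), $g_k:=u(\theta_k-\theta_i)+s_k\ge c_i$ for every $k$. Since $A_i^*\cdot g=c_i$, equality holds whenever $A^*_{ik}>0$. For $k=i$ we get $s_i\ge c_i>0$. Hence $A_{ii}^*>0$ and $s_i=c_i$, which is the first claim.

If $A^*_{ij}>0$, then (6) gives

$$c_i\le A_j^*\cdot g\le c_j+u(\theta_j-\theta_i)=c_j+c_i-s_j.$$

Thus $s_j\le c_j$, which is the second claim. ∎

The main step is the following inequality, proved in Appendix D.

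*Lemma 2:* Let $P$ be a nonnegative matrix on a nonempty finite set $U$, with row sums at most $1$. Suppose $P_{ij}\le a_jc_i/c_j$ for positive vectors $a,c$, and define $\Phi$ by (4). There is a probability vector $\nu$ on $U$ such that every $f\in\mathbb R^U$ with $f\le c+Pf$ and $\nu\cdot f\le0$ satisfies

$$c_i+(Pf)_i\le C_0\max\{1,\Phi(U)\}\,c_i\qquad(i\in\operatorname{supp}\nu),$$

where $C_0=36000$.

*Lemma 3:* For every nonempty $U\subseteq[N]$, there is a probability vector $\nu$ on $U$ with the following property. Each $i\in\operatorname{supp}\nu$ has a row $\alpha\in\Delta$ whose restriction to $U$ is a multiple of $\nu$, and for which $\sqrt{R_i(\alpha)}\le C_0\max\{1,\Phi(U)\}c_i$.

*Proof:* Let $P$ be the restriction of $A^*$ to $U\times U$. By Lemma 1, we can take $\nu$ from Lemma 2. Fix $i\in\operatorname{supp}\nu$, and apply (5) to the convex hull of $\nu$ and $\{e_k:k\notin U\}$. Define

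$$f_k=\psi-u(\theta_k-\theta_i)-s_k\qquad(k\in[N]).$$

By (5), $\nu\cdot f\le0$ and $f_k\le0$ outside $U$. By (6), for $k\in U$,

$$f_k+s_k\le c_k+(A^*f)_k\le c_k+(Pf|_U)_k.$$

Since $s\ge0$, Lemma 2 applies to $f|_U$. At $k=i$, the left side is $\psi$, which proves the claim. ∎

Now fix any $U\subseteq[N]$. Let the agents outside $U$ use their local models, and list them first as singleton blocks. Apply Lemma 3 to $U$, make $\operatorname{supp}\nu$ the next block, remove it, and repeat on the remaining set. The resulting matrix is layered, so it lies in $\mathcal U$. Agents of the original set $U$ have risk ratio at most $C_0^2\max\{1,\Phi(U)\}^2$. Any other agent $i$ has ratio $1/a_i$.

For the trace bound, take $U=[N]$. Since $v_{\min}/N\le R_i^*\le v_{\max}$, at most $2+\frac12\log_2(N\kappa)$ of the sets $U_k$ are nonempty. Cauchy–Schwarz and Lemma 1 give $\Phi(U)\le(2+\frac12\log_2(N\kappa))\operatorname{tr}A^*$.

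For the other bound, take

$$H=\big(N(12+\log_2\kappa)\big)^{2/3},\qquad U=\{j:a_j\le1/H\}.$$

Agents outside $U$ have ratio below $H$. We always have $a(U_k)\le N4^{k+1}/v_{\min}$. So the indices with $4^{k+1}\le v_{\min}/H$ contribute at most $2\sqrt{N/H}$ to $\sqrt{\Phi(U)}$.

Every other nonempty $U_k$ has $v_{\min}/(4H)<4^k\le v_{\max}/H$. There are at most $n=2+\log_4\kappa$ such indices, and together they contribute at most $\sqrt{nN/H}$. Therefore

$$\Phi(U)\le(8+2n)N/H=\sqrt H,$$

and every agent has ratio at most $C_0^2H$. Using the better of the two constructions proves the theorem. ∎

### D. Proof of Lemma 2

We find a set of frequently used transitions on whose endpoints every admissible $f$ is concentrated. Steps 1–3 construct $\nu$ without reference to $f$.

Let $\pi\ge0$ be a left Perron vector, with $\pi P=\lambda\pi$, $0\le\lambda\le1$, and $\pi\cdot c=1$. If $\pi_i>0$ and $P_{ij}>0$, then $\pi_j>0$. We may therefore restrict $U$ to the support of $\pi$, which does not increase $\Phi$. From now on, $\pi>0$ and $\Phi=\Phi(U)$.

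Suppose first that $\lambda\le1/2$. Then $P^n\to0$, and iteration gives $c+Pf\le h:=\sum_{n\ge0}P^nc$. Since $\pi\cdot h\le2\pi\cdot c$, some $i$ has $h_i\le2c_i$, and $\nu=e_i$ works. Assume henceforth that $\lambda>1/2$.

**Step 1: A flow with bounded density.** We have $\sum_k2^{k+1}\pi(U_k)\ge1$. So some nonempty $U_k$ satisfies $2\gamma\pi(U_k)\ge\sqrt{a(U_k)/\Phi}$, where $\gamma=2^k$. For $i\in U$ and $j\in U_k$, put

$$F_{ij}=\pi_iP_{ij},\qquad x_i=\pi_ic_i,\qquad y_j=a_j/\gamma.$$

Then $F_{ij}\le x_iy_j$.

Choose nonempty $X\subseteq U$ and $Y\subseteq U_k$ to maximize $F(X\times Y)^2/(x(X)y(Y))$. The pair $(U,U_k)$ carries flow $\lambda\pi(U_k)$, so the maximum is at least $1/(16\gamma\Phi)$. Let $m=F(X\times Y)$. Let $(I,J)$ have law $\mu=F/m$ on $X\times Y$, with marginals $\sigma$ and $\omega$.

Comparing $X$ with $X\setminus\{i\}$ gives $(1-\sigma_i)^2\le1-x_i/x(X)$, which also holds if $X=\{i\}$. Hence $x_i\le2x(X)\sigma_i$. Similarly, $y_j\le2y(Y)\omega_j$. Both marginals are thus positive. With $K=4x(X)y(Y)/m$, we obtain

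$$\mu_{ij}\le K\sigma_i\omega_j,\qquad \tau:=K/m\le64\gamma\Phi. \tag{7}$$

**Step 2: A set on which conditional averages agree.** Define $T:L^2(\sigma)\to L^2(\omega)$ by $Tg(j)=\mathbb E[g(I)\mid J=j]$, and let

$$\mathcal E(g)=\mathbb E(g(I)-Tg(J))^2=\|g\|^2-\|Tg\|^2.$$

Let $(\phi_l)$ be an orthonormal eigenbasis of $T^*T$, with eigenvalues $\xi_l\in[0,1]$. By (7), $\sum_l\xi_l=\sum_{i,j}\mu_{ij}^2/(\sigma_i\omega_j)\le K$. Set

$$\rho(j,j')=\sum_l\frac{(T\phi_l(j)-T\phi_l(j'))^2}{1-\xi_l},$$

where $0/0=0$ and a positive number divided by $0$ is infinite. Since $\mathcal E(g)=\sum_l(1-\xi_l)\langle g,\phi_l\rangle^2$, Cauchy–Schwarz gives

$$(Tg(j)-Tg(j'))^2\le\rho(j,j')\,\mathcal E(g)\quad\text{whenever }\rho(j,j')<\infty. \tag{8}$$

Let $J'$ be a conditionally independent copy of $J$ given $I$. Then

$$\mathbb E(T\phi_l(J)-T\phi_l(J'))^2=2\|T\phi_l\|^2-2\|T^*T\phi_l\|^2=2\xi_l(1-\xi_l),$$

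so $\mathbb E\rho(J,J')\le2K$. Fix $j_0$ with $\mathbb E[\rho(j_0,J')\mid J=j_0]\le2K$, and define

$$B=\{j\in Y:\rho(j_0,j)\le8K\},\qquad X'=\{i\in X:\Pr[J\in B\mid I=i]\ge1/2\}.$$

Markov's inequality gives $\Pr[J'\notin B\mid J=j_0]\le1/4$, and hence $\Pr[I\in X'\mid J=j_0]\ge1/2$. By (7), $\sigma(X')\ge1/(2K)$. Therefore

$$m':=F(X'\times B)\ge\frac m{4K}=\frac1{4\tau}.$$

**Step 3: The vector $\nu$.** Write $P=P^\bullet+P^\circ$, where $P^\bullet$ consists of the entries in $X'\times B$. Let $q=\pi P^\bullet$. It is supported on $B$, has total mass $m'$, and satisfies $q_j\le m\omega_j$ there.

Let $r=\sum_{n\ge0}(P^\circ)^nc$, allowing infinite entries. Iterating $\pi\ge q+\pi P^\circ$ gives $q\cdot r\le\pi\cdot c=1$. So the set $\{j:r_j\le2/m'\}$ has $q$-mass at least $m'/2$. Let $\nu$ be the normalized restriction of $q$ to this set. Then $\operatorname{supp}\nu\subseteq B$, and

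$$\nu_j\le8K\omega_j,\qquad r_j\le8\tau\qquad(j\in\operatorname{supp}\nu). \tag{9}$$

**Step 4: Level crossings.** Now fix $f$ with $f\le c+Pf$ and $\nu\cdot f\le0$. For $t\ge0$, let

$$\chi_t(z,z')=(z'-t)_+-(z-t)_+-\mathbb 1[z>t](z'-z).$$

This equals $(z'-t)_+$ if $z\le t$, and $(t-z')_+$ if $z>t$. In particular, it is nonnegative.

Add a state $\partial$ with $f_\partial=0$ and $P_{i\partial}=1-\sum_{j\in U}P_{ij}$. Then

$$\sum_{i\in U}\sum_{j\in U\cup\{\partial\}}\pi_iP_{ij}\chi_t(f_i,f_j)=(\lambda-1)\,\pi\cdot(f-t)_++\sum_{i:f_i>t}\pi_i(f-Pf)_i\le1.$$

Keeping only the terms in $X\times Y$ yields

$$\mathbb E\chi_t(f_I,f_J)\le1/m\qquad(t\ge0). \tag{10}$$

Put $\beta=256\tau$ and $g_t=\min\{1,(f-t)_+/\beta\}$. The levels $t'\in[t,t+\beta]$ strictly between $f_i$ and $f_j$ form an interval of length $\beta|g_t(i)-g_t(j)|$. On that interval, $\chi_{t'}(f_i,f_j)=|f_j-t'|$. Consequently,

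$$(g_t(i)-g_t(j))^2\le\frac2{\beta^2}\int_t^{t+\beta}\chi_{t'}(f_i,f_j)\,dt'.$$

Conditional expectation minimizes squared error, so (10) gives $\mathcal E(g_t)\le\mathbb E(g_t(I)-g_t(J))^2\le2/(\beta m)$. By (8),

$$|Tg_t(j)-Tg_t(j_0)|\le\sqrt{16\tau/\beta}=1/4\qquad(j\in B,\ t\ge0). \tag{11}$$

**Step 5: Concentration on $B$.** Let $\zeta$ be a median of $f_I$ given $J=j_0$. For $t=\zeta_+$, we have $Tg_t(j_0)\le1/2$. By (11), $\Pr[f_I\le\zeta_++\beta\mid J=j]\ge1/4$ for every $j\in B$. Applying (10) at level $\zeta_++\beta$ gives

$$\sum_{j\in B}\omega_j(f_j-\zeta_+-\beta)_+\le4/m. \tag{12}$$

If $\zeta\ge\beta$, take $t=\zeta-\beta$, so that $Tg_t(j_0)\ge1/2$. By (11), $\Pr[f_I>\zeta-\beta\mid J=j]\ge1/4$ for $j\in B$. Then (10) gives $\sum_{j\in B}\omega_j(\zeta-\beta-f_j)_+\le4/m$. Together with (9), this implies

$$0\ge\nu\cdot f\ge\zeta-\beta-32\tau.$$

Whether or not $\zeta\ge\beta$, we conclude that $\zeta_+\le288\tau$.

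**Step 6: The pointwise bound.** For $i\in X'$, the normalized $i$-th row of $P^\bullet$ has entries $\mu_{ij}/\mu(\{i\}\times B)\le2K\omega_j$ on $B$. By (12), the average of $f$ under this row is at most $\zeta_++\beta+8\tau\le552\tau$. Thus $P^\bullet f\le552\tau P^\bullet\mathbf 1$.

Let $h=c+Pf-552\tau\mathbf 1$. Using $P^\bullet\mathbf 1+P^\circ\mathbf 1\le\mathbf 1$, and then $f\le c+Pf$, we get

$$h\le c+P^\circ(f-552\tau\mathbf 1)\le c+P^\circ h.$$

Iteration gives $h\le r+(P^\circ)^nh$. If $r_j<\infty$, then $((P^\circ)^nh)_j\to0$, because $|h|$ is at most a multiple of $c$. For $j\in\operatorname{supp}\nu$, (7), (9), and $c_j\ge\gamma$ now give

$$c_j+(Pf)_j\le560\tau\le35840\,\Phi c_j.\qquad∎$$

### E. Proof of Theorem 4

**The instance.** Write $L=2n+1$. Divide the main agents into groups $G_0,\dots,G_{2n}$ of size $M$, with indices taken modulo $L$. Choose orthonormal vectors $\mathbf u_0$ and $\mathbf u_k$, one for each main agent $k$. Give each $k\in G_g$ a *helper* agent $k'$, and set

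$$\theta_k=\sqrt{LM}\,\mathbf u_k,\qquad \theta_{k'}=(M+1)\Big(\theta_k+\frac{\mathbf u_0}L\Big)-\sum_{j\in G_{g+1}}\theta_j.$$

The remaining $N-2LM$ agents have target $\mathbf u_0$.

For $k\in G_g$, uniform weights on $G_{g+1}\cup\{k'\}$ have bias $\mathbf u_0/L$ and variance $1/(M+1)$. This proves part 1.

**Rows of small risk point forward.** Let $s=1/20$, and suppose a main agent $i$ has $R_i(\alpha)\le s^2$. Relabel the groups cyclically so that $i\in G_0$. Define

$$y_k=(M+1)\alpha_{k'},\qquad X_g=\alpha(G_g),\qquad Y_g=y(G_g).$$

The variance term gives $\alpha_i\le s$. Main agents have $\mathbf u_0$-coordinate $0$, helpers have $(M+1)/L\ge1$, and the remaining agents have $1$. So $\sum_gY_g\le sL$, and the total weight outside the main agents is at most $s$.

For $k\in G_g$, the $\mathbf u_k$-coordinate of the bias is $\sqrt{LM}\,z_k$, where

$$z_k=\alpha_k+y_k-\frac{Y_{g-1}}{M+1}-\mathbb 1[k=i]. \tag{13}$$

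Let $E_g=\sum_{k\in G_g}|z_k|$. Cauchy–Schwarz gives $\sum_gE_g\le s$. Summing (13) over a group yields

$$X_g+Y_g\le Y_{g-1}+\mathbb 1[g=0]+E_g. \tag{14}$$

Call $G_1,\dots,G_n$ *ahead* of $i$, and $G_{n+1},\dots,G_{2n}$ *behind* $i$. Let $X^+$ and $X^-$ be their respective total weights.

Some $g_0\in\{0,\dots,n\}$ has $Y_{g_0}\le sL/(n+1)\le2s$. Summing (14) over $g_0<g\le2n$ gives

$$X^-+Y_{2n}\le2s+\sum_{g\ne0}E_g\le3s. \tag{15}$$

Summing (13) over $G_0\setminus\{i\}$ gives $X_0\le s+Y_{2n}+E_0$. Combined with the first inequality in (15), this gives $X_0+X^-\le4s$. Hence $X^+\ge1-5s$.

Summing (14) from $0$ to $g$ gives $Y_g\le Y_{2n}+1+s\le2$. By (13), $\alpha_k\le2/M+|z_k|$ for every main agent $k\ne i$. Thus any set $Z$ of at most $M/4$ main agents other than $i$ has weight at most $1/2+s$. It follows that

$$\sum_{k\notin Z\text{ ahead of }i}\alpha_k\ \ge\ \frac12-6s\ >\ 3s\ \ge\sum_{k\notin Z\text{ behind }i}\alpha_k. \tag{16}$$

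**Symmetric weights cannot all point forward.** Let $A$ come from a symmetric $W$. Let $Z$ be the set of main agents with risk above $s^2$, and suppose $|Z|\le M/4$. For every main agent $i\notin Z$, multiply (16) by $\sum_jW_{ij}$, and sum over $i$. This gives

$$\sum_{\substack{i,k\notin Z\\k\text{ ahead of }i}}W_{ik}>\sum_{\substack{i,k\notin Z\\k\text{ behind }i}}W_{ik}.$$

But $k$ is ahead of $i$ exactly when $i$ is behind $k$, so the two sums are equal. This contradiction shows that $|Z|>M/4$.

For a limit of such matrices, pass to a subsequence on which $Z$ is constant and use continuity of the risks. This proves part 2. ∎

### F. Proof of Theorem 1

For $\epsilon>0$, apply Theorem 2 with $P=A^*$ and $t=1/\epsilon$. The expected number of agents with ratio at least $\epsilon^{-2}$ is at most $\epsilon N$, so some outcome has at most that many. Theorem 3 gives the other upper bound.

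For the lower bound, let $L_0=\min\{1/(16\epsilon),(N/2)^{1/3}\}$, so that $\min\{\epsilon^{-2},N^{2/3}\}\le256L_0^2$. If $L_0<3$, the trivial bound $\Gamma\ge1$ suffices.

Otherwise, let $L$ be the largest odd integer not exceeding $L_0$, and let $M=\lfloor N/(2L)\rfloor$. Then $L\ge L_0/2$, $M\ge L^2$, and $M/4\ge N/(16L)\ge\epsilon N$. Theorem 4 gives $\Gamma\ge L^2/800$. ∎

### G. Proof of Proposition 2

Let the columns of $O$ be an orthonormal basis for the span of the differences $\theta_j-\theta_k$. Let $\Xi$ have columns $(\mathbf w_j-\theta_j)/\sqrt{v_j}$, and put $Q=[O\ \ \Xi]$.

We use the following standard fact [22, Cor. 5.35]. For $p\ge q$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$. Apply it to $\sqrt d\,\Xi$ and to $\sqrt d\,\Xi^\top O$, which has $N$ rows and at most $N$ columns. Under the assumed bound on $d$, with probability at least $1-\delta$,

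$$\|Q^\top Q-I\|\le\|\Xi^\top\Xi-I\|+\|\Xi^\top O\|\le\eta.$$

Fix $i$, and let $z(\alpha)=(O^\top\mathbf b_i(\alpha),(\sqrt{v_j}\alpha_j)_j)$. Then $R_i(\alpha)=\|z(\alpha)\|^2$ and $\ell_i(\alpha)=\|Qz(\alpha)\|^2$. This proves the first claim.

Since $z(\alpha)\cdot z(e_i)=v_i\alpha_i$, the objective in (3) equals, up to a term independent of $\alpha$,

$$\|Qz(\alpha)\|^2-2z(\alpha)^\top(Q^\top Q-I)z(e_i).$$

Let $x=\|z(\hat A_i)\|$ and $c=\sqrt{R_i^*}$. Comparing $\hat A_i$ with $A_i^*$ gives

$$(1-\eta)x^2-(1+\eta)c^2\le2\eta\sqrt{v_i}\,(x+c).$$

As $\eta\le1/3$, we get $x^2-2c^2\le3\eta\sqrt{v_i}(x+\sqrt2c)$, and so $x\le\sqrt2c+3\eta\sqrt{v_i}$. Finally, $\ell_i(\hat A_i)\le\frac43x^2\le6c^2+24\eta^2v_i$. ∎
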